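\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\ensuremath{\mathbf{K}}}
\newcommand{\MLMS}{\ensuremath{\mathbf{MLMS}}}
\newcommand{\MLMSEQ}{\ensuremath{\mathbf{MLMS}^{\approx}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\At}{\mathit{At}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Reducing the Modal Logic of Mention-Some\\ over Increasing Domains to \K}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal logic of mention-some is the fragment of first-order modal logic in
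which quantifiers and modalities occur only in the package $\exists x\Box$.
Wang proved by a tableau calculus that, without equality and over increasing
domain models with arbitrary accessibility relations, this logic has a strong
finite tree model property and a \PSPACE-complete satisfiability problem. We
give a simpler proof of this theorem. We translate each formula, in polynomial
time, into an equisatisfiable formula of the propositional modal logic \K, from
which both properties are then inherited. The translation is verified by two
short inductions on subformulas. No calculus, instantiation of formulas or
decision procedure has to be set up. The same proof covers the language with
equality.
\end{abstract}

\section{Introduction}

To know who can open a safe is, on one reading, to know of some person that
this person can open it. Many ascriptions of knowing who, how or why have this
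\emph{mention-some} form $\exists x\Box\phi$. Wang \cite{Wang17} took the
combination as a single modality $\Box^x$ and added it to the quantifier-free
predicate language. The resulting language is called \MLMS, or \MLMSEQ\ if
equality is allowed. It restricts neither the number of variables nor the arity
of predicates. Nevertheless, Wang proved that over increasing domain models,
with no condition on the accessibility relation, every satisfiable
\MLMS-formula has a small tree model and satisfiability is \PSPACE-complete
\cite[Corollary~4.1 and Theorem~4.2]{Wang17}. This theorem started the study of
\emph{bundled fragments} of first-order modal logic
\cite{PRW18,Liu22,LPRW23,JP25}, and it is the theorem we reprove.\footnote{The
results of \cite{Wang17} on bisimulation and on S5 models are independent of it
and are not treated here.}

Both properties are familiar from the propositional modal logic \K. We show
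that they can be deduced from the corresponding properties of \K. Over the
class of models just described, we prove the following.
\begin{itemize}
\item Every \MLMSEQ-formula can be translated in polynomial time into an
  equisatisfiable propositional modal formula (Theorem~\ref{thm.red}).
\item A satisfiable \MLMSEQ-formula of length $n$ has a tree model of depth
  less than $n$, with at most $n^{2n}$ worlds and at most $n$ objects
  (Corollary~\ref{co.tree}). The bounds stated for \MLMS\ in \cite{Wang17} are
  $2n$, $n^{4n}$ and $n$.
\item Satisfiability is \PSPACE-complete for \MLMS\ and for \MLMSEQ\
  (Theorem~\ref{thm.pspace}). As in \cite{Wang17}, the lower bound uses nullary
  predicates.
\end{itemize}

The closest earlier proofs are Wang's and the streamlined version, for a larger
language, by Padmanabha, Ramanujam and Wang \cite{PRW18}. Both introduce a
tableau calculus that substitutes variables into formulas. They must then
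maintain invariants about free and bound variables along its branches (six in
\cite{Wang17}, fewer in \cite{PRW18}), prove the calculus sound and complete,
and bound the space needed to search for a tableau. Our proof works with the
subformulas of one fixed formula, and these never change. A single observation
about their free variables replaces the invariants, and the search procedure is
left to \K. The two results we import (Facts~\ref{f.ladner} and~\ref{f.tree})
are textbook facts of propositional modal logic. Moreover, equality needs no
additional argument. Wang conjectured that the tableau method would extend to
it, while \cite{PRW18,Liu22,JP25} work without it. We know of no earlier proof
of the above results for \MLMSEQ.

The ingredients of the translation have known sources. Two ideas come from
Wang's branching rule: a variable that is bound only once can name its own
witness, and each instance of $\forall y\Diamond$ can have its own successor.
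Treating atoms and equations as propositional letters under congruence
constraints is standard in the tradition of Ackermann's reduction
\cite{Ack54,KS08}, and naming a subformula by a letter is Tseitin's device
\cite{Tse68}. Translations into propositional modal logic have also been used
to decide ordered fragments of classical first-order logic, by Herzig and by
Yin and Pascucci (see \cite{YP24}). What we add is a stratification of the
variables by modal depth, which lets these ingredients replace the calculus.

Section~\ref{sec.syn} recalls the logic. The translation is defined in
Section~\ref{sec.tr}, and the three results are proved in
Section~\ref{sec.sat}. Section~\ref{sec.tab}, on which nothing else depends,
recovers Wang's tableau criterion for the equality-free language.

\section{Syntax and Semantics}\label{sec.syn}

We fix a countably infinite set $\Var$ of variables and countably infinitely
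many predicate symbols of each arity, including $0$.

\begin{definition}[Language]
The formulas of \MLMSEQ\ are given by
\[
\phi ::= x\approx y \mid P\bar x \mid \neg\phi \mid (\phi\land\phi)\mid \Box^x\phi ,
\]
where $\bar x$ is a tuple of variables matching the arity of $P$. The language
\MLMS\ omits $\approx$. The modality $\Box^x$ binds $x$, and $\Diamond^x$
abbreviates $\neg\Box^x\neg$. The set of free variables of $\phi$ is
$\FV(\phi)$, and the \emph{length} of $\phi$ is its number of symbols.
\end{definition}

\begin{definition}[Semantics]
An \emph{(increasing domain) model} $\M$ consists of a non-empty set $W$ of
worlds, a relation $R\subseteq W\times W$, a set $D$ of objects, non-empty local
domains $D_w\subseteq D$ such that $wRv$ implies $D_w\subseteq D_v$, and a
relation $\rho(P,w)$ on $D$, of the arity of $P$, for each $P$ and $w$. For an
assignment $\sigma:\Var\to D$, the Boolean clauses are as usual, and
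\[
\begin{array}{|lcl|}
\hline
\M,w,\sigma\vDash x\approx y &\Leftrightarrow& \sigma(x)=\sigma(y)\\
\M,w,\sigma\vDash P\bar x &\Leftrightarrow& \sigma(\bar x)\in\rho(P,w)\\
\M,w,\sigma\vDash \Box^x\phi &\Leftrightarrow&
 \text{some $a\in D_w$ has $\M,v,\sigma[x\mapsto a]\vDash\phi$ whenever $wRv$}\\
\hline
\end{array}
\]
A formula $\phi$ is \emph{satisfiable} if $\M,w,\sigma\vDash\phi$ for some $\M$,
$w$ and $\sigma:\Var\to D_w$.
\end{definition}

Thus $\Box^x$ means $\exists x\Box$ and $\Diamond^y$ means $\forall y\Diamond$,
where $\Box$ and $\Diamond$ have their ordinary meaning. Truth depends only on
the values of free variables, so we also allow partial assignments that are
defined on these.

A formula is in \emph{positive normal form} (PNF) if it is built from literals
(atoms, including equations, and their negations) by $\land$, $\lor$, $\Box^x$
and $\Diamond^x$. It is \emph{clean} if different occurrences of modalities
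carry different variables, none of which is free in the formula. By pushing
negations inwards and renaming bound variables, we can turn any formula in
polynomial time into an equivalent clean PNF formula with the same free
variables and the same number of modalities.

We write $\Vdash$ for truth in propositional Kripke models, and call a
propositional modal formula \emph{\K-satisfiable} if it is true somewhere in
such a model. We use two standard facts.

\begin{fact}[Ladner \cite{Lad77}]\label{f.ladner}
\K-satisfiability is \PSPACE-complete.
\end{fact}

\begin{fact}[cf.\ {\cite[Chapter~2]{BdRV01}}]\label{f.tree}
Let $\alpha$ be built from modality-free formulas by $\land$, $\lor$, $\Box$ and
$\Diamond$, with $b$ occurrences of $\Diamond$. If $\alpha$ is \K-satisfiable,
then it is true at the root of a tree model in which every node has at most $b$
children.
\end{fact}

For the second fact, unravel a model into a tree and, starting at the root, keep
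at each node one witnessing child for each $\Diamond$-subformula true there. By
induction, every subformula that was true at a surviving node stays true.

\section{The translation}\label{sec.tr}

Fix a clean \MLMSEQ-formula $\theta$ in PNF and a variable $z$ that does not
occur in it. By a \emph{subformula} we mean an occurrence of a subformula in
$\theta$. Its \emph{level} is the number of modalities in whose scope it lies.
Let $h$ be the greatest level. Put
\begin{align*}
X_k&=\{x\mid\text{some subformula $\Box^x\phi$ has level $k$}\}, &
V_0&=\FV(\theta)\cup\{z\}\cup X_0,\\
Y_k&=\{y\mid\text{some subformula $\Diamond^y\psi$ has level $k$}\}, &
V_{k+1}&=V_k\cup Y_k\cup X_{k+1},
\end{align*}
and $V=V_h$. The unions are disjoint because $\theta$ is clean. The intention is
that the variables in $V_k$ name all the objects that exist $k$ steps from the
root, and keep their values from then on.

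A variable that is free in a subformula of level $k$ is either free in $\theta$
or bound at a level below $k$. Hence
\begin{equation}\label{eq.fv}
\FV(\chi)\subseteq V_k\setminus X_k\qquad\text{for every subformula $\chi$ of level $k$.}
\end{equation}
In particular, $\FV(\phi)\subseteq V_k$ if $\Box^x\phi$ has level $k$, and
$\FV(\psi)\subseteq V_k\cup\{y\}$ if $\Diamond^y\psi$ has level $k$.

Let $\At$ consist of the atoms of $\theta$ and all equations $u\approx u'$ with
$u,u'\in V$. We use the members of $\At$ as propositional letters, together with
a new letter $q_y$ for each subformula $\Diamond^y\psi$.

\begin{definition}[Translation]
The map $(\cdot)^*$ leaves literals unchanged and commutes with $\land$ and
$\lor$. For modal subformulas of level $k$,
\[
(\Box^x\phi)^*=\Box\phi^*,\qquad
(\Diamond^y\psi)^*=\Box(q_y\to\psi^*)\land\bigwedge_{u\in V_k}\Diamond(q_y\land y\approx u).
\]
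Let $A_k$ be the conjunction of the following laws of identity, with all
variables taken from $V_k$:
\[
\begin{array}{ll}
(\mathrm R)& u\approx u,\\[2pt]
(\mathrm C)& \bigl(Q\bar u\land\bigwedge_i u_i\approx u_i'\bigr)\to Q\bar u'
 \quad\text{for $Q\bar u,Q\bar u'\in\At$, where $Q$ is a predicate symbol or $\approx$},\\[2pt]
(\mathrm N)& u\approx u'\to\Box(u\approx u')\quad\text{and}\quad
 \neg(u\approx u')\to\Box\neg(u\approx u').
\end{array}
\]
Writing $\Box^{(k)}$ for a string of $k$ boxes, the \emph{translation} of
$\theta$ is
\[
\theta^\dagger=\theta^*\land\bigwedge_{k=0}^{h}\Box^{(k)}A_k .
\]
\end{definition}

So $\exists x$ is erased, and $\forall y$ becomes a conjunction over the names
available so far. The letter $q_y$ serves only to avoid copying $\psi^*$. If
$\theta$ has length $n$, then $\theta^*$ has length $O(n^2)$ and each $A_k$ has
$O(n^4)$ conjuncts of length $O(n)$. Thus $\theta^\dagger$ can be written down in
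polynomial time.

Wherever $A_k$ holds, the true equations form an equivalence relation on $V_k$.
Indeed, this relation is reflexive by (R), and then Euclidean by (C) for
$\approx$ with $u_1=u_2$.

\begin{example}
For the unsatisfiable formula $\theta=\Box^xPx\land\Diamond^y\neg Py$ we have
$V_0=\{z,x\}$ and
\[
\theta^*=\Box Px\land\Box(q_y\to\neg Py)\land\Diamond(q_y\land y\approx z)\land\Diamond(q_y\land y\approx x).
\]
This requires a successor satisfying $Px$, $\neg Py$ and $y\approx x$, which
$\Box A_1$ forbids.
\end{example}

\section{Satisfiability of \MLMSEQ}\label{sec.sat}

\begin{theorem}\label{thm.red}
A clean \MLMSEQ-formula $\theta$ in PNF is satisfiable in an increasing domain
model if and only if $\theta^\dagger$ is \K-satisfiable.
\end{theorem}

\begin{proof}
\textbf{From $\theta$ to $\theta^\dagger$.} Let $\M$ be a model in which
$\theta$ is satisfied. Consider triples $(k,w,\sigma)$ with $k\ge0$, $w\in W$
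and $\sigma:\Var\to D_w$. Call such a triple \emph{witnessed} if it meets the
Henkin condition
\[
\M,w,\sigma\vDash\Box^x\phi\to\Box\phi\qquad\text{for every subformula $\Box^x\phi$ of level $k$.}
\]
\emph{Every triple can be made witnessed by changing $\sigma$ on $X_k$ only.}
To do so, for each true $\Box^x\phi$ of level $k$, assign to $x$ a witness in
$D_w$. By \eqref{eq.fv}, this changes the truth value of no subformula of level
$k$. The choices do not interfere, since $x$ is the only member of $X_k$ that
can be free in $\phi$.

Let $\N$ be the following propositional Kripke model on the witnessed triples.
\begin{itemize}
\item The successors of $(k,w,\sigma)$ are the witnessed $(k+1,v,\eta)$ such
  that $wRv$ and $\eta$ agrees with $\sigma$ on $V_k$.
\item A letter $\alpha\in\At$ is true at $(k,w,\sigma)$ iff
  $\M,w,\sigma\vDash\alpha$.
\item The letter $q_y$ of $\Diamond^y\psi$ is true at $(k,w,\sigma)$ iff
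  $\M,w,\sigma\vDash\psi$.
\end{itemize}
Each $(k,w,\sigma)$ satisfies $A_k$: (R) and (C) are true of identity, and (N)
holds because successors keep the values on $V_k$. We show by induction on
$\chi$ that, for $\chi$ of level $k$ and witnessed $(k,w,\sigma)$,
\[
\M,w,\sigma\vDash\chi\quad\Longrightarrow\quad\N,(k,w,\sigma)\Vdash\chi^*.
\]
Literals, $\land$ and $\lor$ are immediate.

Let $\chi=\Box^x\phi$. As the triple is witnessed, $\M,w,\sigma\vDash\Box\phi$.
Since $\FV(\phi)\subseteq V_k$, every successor $(k+1,v,\eta)$ has
$\M,v,\eta\vDash\phi$, and so satisfies $\phi^*$ by the induction hypothesis.

Let $\chi=\Diamond^y\psi$. The conjunct $\Box(q_y\to\psi^*)$ holds by the
induction hypothesis. Given $u\in V_k$, we have $\sigma(u)\in D_w$, so there is
$v$ with $wRv$ and $\M,v,\sigma[y\mapsto\sigma(u)]\vDash\psi$. This assignment
takes values in $D_w\subseteq D_v$. Change it on $X_{k+1}$ to obtain a witnessed
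triple $(k+1,v,\eta)$. The sets $V_k$, $\{y\}$ and $X_{k+1}$ are disjoint, and
the first two contain $\FV(\psi)$. Hence this triple is a successor of
$(k,w,\sigma)$ and satisfies $q_y\land y\approx u$.

Now take $\M,w,\sigma\vDash\theta$ with $\sigma:\Var\to D_w$. By \eqref{eq.fv}
we may assume that $(0,w,\sigma)$ is witnessed. It then satisfies $\theta^*$,
and every triple $k$ steps away satisfies $A_k$. So it satisfies
$\theta^\dagger$.

\medskip
\textbf{From $\theta^\dagger$ to $\theta$.} Reading its implications as
disjunctions, we see that $\theta^\dagger$ has the form required in
Fact~\ref{f.tree}. So let it hold at the root $r$ of a tree model $\N$. The
worlds of $\M$ are the nodes of depth at most $h$, and $R$ is the child
relation.

Order $V$ linearly so that every $V_k$ is an initial segment. A node $w$ of
depth $k\le h$ satisfies $A_k$, so the equations true at $w$ partition $V_k$.
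For $u\in V_k$, let $\sigma_w(u)$ be the least member of the class of $u$. Put
$D=V$ and
\[
D_w=\sigma_w(V_k),\qquad
\rho(P,w)=\{\sigma_w(\bar u)\mid P\bar u\in\At,\ \bar u\text{ is from }V_k,\ \N,w\Vdash P\bar u\}.
\]
If $wRv$, then by (N) the partitions at $w$ and $v$ agree on $V_k$. As $V_k$ is
an initial segment, \emph{$\sigma_v$ extends $\sigma_w$}. Hence
$D_w\subseteq D_v$. Also $\sigma_w(z)\in D_w$, so $\M$ is a model. We show by
induction on $\chi$ that, for $\chi$ of level $k$ and $w$ of depth $k$,
\[
\N,w\Vdash\chi^*\quad\Longrightarrow\quad\M,w,\sigma_w\vDash\chi .
\]
Atoms of level $k$ have the same truth value on both sides: equations by the
definition of $\sigma_w$, and the other atoms by the definition of $\rho$ and
(C). This settles the literals, and $\land$ and $\lor$ are immediate. In the
modal cases $k<h$, so all children of $w$ belong to $\M$.

Let $\chi=\Box^x\phi$. Every child $v$ of $w$ satisfies $\phi^*$, so
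$\M,v,\sigma_v\vDash\phi$ by the induction hypothesis. Since
$\FV(\phi)\subseteq V_k$, this gives $\M,v,\sigma_w\vDash\phi$. Thus
$\sigma_w(x)\in D_w$ is a witness for $\chi$.

Let $\chi=\Diamond^y\psi$, and take any $a\in D_w$, say $a=\sigma_w(u)$ with
$u\in V_k$. Some child $v$ satisfies $q_y\land y\approx u$, and hence $\psi^*$.
By the induction hypothesis $\M,v,\sigma_v\vDash\psi$. Now
$\sigma_v(y)=\sigma_v(u)=a$ and $\FV(\psi)\subseteq V_k\cup\{y\}$, so
$\M,v,\sigma_w[y\mapsto a]\vDash\psi$, as required.

In particular $\M,r,\sigma_r\vDash\theta$. Sending all variables outside $V_0$
to $\sigma_r(z)$ makes $\sigma_r$ a total assignment into $D_r$.
\end{proof}

The finite tree model property is now a matter of counting.

\begin{corollary}\label{co.tree}
Let $\phi$ be an \MLMSEQ-formula of length $n$ that is satisfiable in an
increasing domain model. Then $\phi$ is true at the root $r$ of an increasing
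domain tree model, under an assignment into $D_r$, where the depth is less than
$n$, $|W|\le n^{2n}$, $|D|\le n$, and every $\rho(P,w)$ is a relation on $D_w$.
\end{corollary}

\begin{proof}
Let $\phi$ have $m$ modalities, and let $\theta$ be its clean PNF. Besides its
modalities and free variables, $\phi$ contains a predicate symbol or $\approx$.
Hence $|V|=|\FV(\phi)|+m+1\le n$ and $h\le m<n$. The number $b$ of diamonds in
$\theta^\dagger$ is at most $m|V|<n^2$. By Theorem~\ref{thm.red} and
Fact~\ref{f.tree}, $\theta^\dagger$ has a tree model with at most $b$ children
per node. The model $\M$ built from it above has at most
$\sum_{k\le h}b^k\le(b+1)^h\le n^{2n}$ worlds, and it has the other properties
by construction.
\end{proof}

\begin{theorem}\label{thm.pspace}
Over increasing domain models, the satisfiability problems of \MLMS\ and
\MLMSEQ\ are \PSPACE-complete.
\end{theorem}

\begin{proof}
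Passing to a clean PNF $\theta$ and then to $\theta^\dagger$ reduces both
problems to \K-satisfiability in polynomial time. Conversely, as in
\cite{Wang17}, read the letters of a propositional modal formula as nullary
predicates and $\Box$ as $\Box^x$. The quantifiers are vacuous, so this reduces
\K-satisfiability to both problems. Now apply Fact~\ref{f.ladner}.
\end{proof}

\section{Tableaux}\label{sec.tab}

Wang obtains the equality-free cases of Corollary~\ref{co.tree} and
Theorem~\ref{thm.pspace} from a tableau criterion for satisfiability
\cite[Theorem~4.1]{Wang17}. We have not needed that criterion, but we derive it
here so that all of Wang's satisfiability results for these models are covered.

A node of Wang's tableau has the form $(w:\Gamma,F)$, where $w$ is a world name,
$\Gamma$ is a finite set of \MLMS-formulas in PNF, and $F$ is a finite set of
variables.\footnote{In \cite{Wang17} the last component is written as the
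identity map on $F$.} Rule $(\land)$ replaces a conjunction by its conjuncts,
and rule $(\lor)$ replaces a disjunction by one chosen disjunct. Suppose that
neither applies, so that $\Gamma$ consists of literals, formulas
$\Box^{x_j}\phi_j$ and formulas $\Diamond^{y_i}\psi_i$. Let $F_w$ be $F$
together with all the $x_j$. If there is a $\Diamond$-formula, rule
$(\mathtt{BR})$ creates, for every $i$ and every $u\in F_w$, a child with a new
world name, the formulas $\psi_i[u/y_i]$ and all the $\phi_j$, and the variable
set $F_w$. Otherwise rule $(\mathtt{END})$ deletes any $\Box$-formulas and the
branch ends. A \emph{tableau} results from applying the rules as long as
possible. This terminates, since each step removes a connective or a modality.
The tableau is \emph{open} if no atom is listed together with its negation under
one world name. Literals are kept until the world name changes, so it is enough
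to check this at each node.

\begin{corollary}
Let $\theta$ be a clean \MLMS-formula in PNF in which $z$ does not occur. Then
$\theta$ is satisfiable in an increasing domain model iff there is an open
tableau with root $(r:\{\theta\},\FV(\theta)\cup\{z\})$.
\end{corollary}

\begin{proof}
Consider a node reached after $k$ uses of $(\mathtt{BR})$, and let $\tau$ be the
composite of the $k$ substitutions made on the way. By induction on $k$, its
formulas have the form $\chi\tau$ with $\chi$ of level $k$, and
$F_w\subseteq V_k$. Indeed, the next substitution $[u/y_i]$ has $u\in V_k$ and
$y_i\notin V_k$, so by \eqref{eq.fv} it leaves the $\phi_j$ unchanged. It is
also capture-free, since no member of $V_k$ is bound in a subformula of level
$k+1$.

Suppose that $\theta$ is satisfiable, and take $\N,p_0\Vdash\theta^\dagger$ by
Theorem~\ref{thm.red}. We build a tableau and match each node as above with a
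point $p$ of $\N$, $k$ steps from $p_0$, such that
\begin{itemize}
\item[(i)] each formula of the node is $\chi\tau$ for some $\chi$ of level $k$
  with $p\Vdash\chi^*$;
\item[(ii)] $p\Vdash u\approx\tau(u)$ for all $u\in V_k$.
\end{itemize}
Match the root with $p_0$. At $(\land)$, $(\lor)$ and $(\mathtt{END})$ keep $p$,
choosing at $(\lor)$ a disjunct whose translation is true at $p$. At
$(\mathtt{BR})$, match the child for $y_i$ and $u$ with a successor of $p$
satisfying $q_{y_i}\land y_i\approx u$. Then (i) holds by the definition of
$(\cdot)^*$, and (ii) holds by this choice, (N) and (R). By (ii) and (C), atoms
of level $k$ that $\tau$ makes identical have the same truth value at $p$. So by
(i) the tableau is open.

The converse is the usual reading of a tableau as a model, as in \cite{Wang17}.
Take the world names as worlds and the $(\mathtt{BR})$ steps as $R$. Let
$D=\Var$ and $D_w=F_w$, and let $\rho(P,w)$ consist of the $\bar u$ such that
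$P\bar u$ is listed under $w$. The local domains contain $z$ and increase along
$R$. By induction on length, every formula listed under $w$ is true at $w$ under
the identity assignment. For literals this follows from openness, and the
Boolean cases follow from their rules. For $\Box^x\phi$ the witness is
$x\in F_w$, since $\phi$ is listed at every successor. For $\Diamond^y\psi$ and
$u\in F_w$, use the successor that lists the capture-free instance $\psi[u/y]$.
Thus $\theta$ is true at $r$. Sending the variables outside $\FV(\theta)$ to $z$
gives an assignment into $D_r$.
\end{proof}

\section{Future work}

The reduction uses the freedom to unravel a model and to let its domains grow.
No computable reduction to \K\ exists for S5 models, over which \MLMS\ is
undecidable \cite{Wang17}, but one may ask which weaker frame conditions admit a
similar translation. Constant domains are another natural case. For \MLMS\ they
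give the same satisfiable formulas as increasing domains \cite{PRW18}. With
equality they do not: the satisfiable formula
\[
\Diamond^y\bigl(y\approx u\land\Box^x\neg(x\approx u)\land\Diamond^{y'}(u\approx u)\bigr)
\]
forces a one-element domain at the current world and a larger domain at a
successor. A translation for constant domains would therefore also have to keep
track of the number of objects.

\end{document}
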